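# Open-Shop Scheduling with Two Operations per Job on a Fixed Number of Machines: An FPTAS without Unavailability Intervals and a Pseudo-Polynomial Algorithm with Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization in open shops with any fixed number of machines and at most two operations per job. An operation may have several eligible machines, with unrelated processing times. We prove that some optimal schedule consists of a constant number of blocks, inside which the order of the operations is irrelevant. This yields a pseudo-polynomial algorithm, even if every machine has arbitrarily many resumable unavailability intervals. For continuously available machines it yields a fully polynomial-time approximation scheme (FPTAS). In particular, the two-stage multiprocessor open shop with a fixed number of machines has an FPTAS, where only polynomial-time approximation schemes were known. The exact algorithm cannot be extended to three operations per job: unless FPT = W[1], the three-machine open shop with arbitrarily many resumable unavailability intervals, all on one machine, has no pseudo-polynomial algorithm.

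## 1 Introduction

The two-machine open shop is solvable in linear time [1], but small changes to the model make it NP-hard. It suffices to add a maintenance period (MP), to place a second machine in one stage, or to spread the two-operation jobs over four machines. We show that these extensions, and all their combinations on a fixed number of machines, share one structure.

An instance consists of machines $M_1,\dots,M_m$ and $n$ jobs, each of which is a set of operations. Every operation must be assigned to one of its eligible machines, and its processing time may depend on that machine. The operations of a job are performed one after another, in any order. The goal is to minimize the makespan $C_{\max}$. Two classical special cases are the following.

- In $Om\mid op\le 2\mid C_{\max}$, every job has at most two operations, each with a prescribed machine.
- In the *two-stage multiprocessor open shop*, the machines form two stages of identical parallel machines, and every job has one operation in each stage.

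A machine may have MPs with given endpoints. An operation that meets a *resumable* MP continues as soon as the MP ends, and its job cannot visit another machine in the meantime. No operation may straddle a *non-resumable* MP. There is no other preemption.

A polynomial-time approximation scheme (PTAS) finds, for each fixed $\varepsilon>0$, a schedule within a factor $1+\varepsilon$ of the optimum in polynomial time. An FPTAS does so in time polynomial in both the input length and $1/\varepsilon$.

For two machines and one resumable MP, Breit et al. [2] proved NP-hardness, and Lorigeon et al. [3] gave a pseudo-polynomial algorithm. Kubzin et al. [4] obtained PTASs for one resumable MP on each of two machines and for several on one of them. More general patterns admit no constant-factor approximation unless P = NP [2, 4]. Recently, Lu et al. [5] gave a faster dynamic program and an FPTAS for two machines and one resumable MP. Their work is our starting point. It classifies the jobs by operation order and by position relative to the MP, and sequences each class by Johnson's rule. With arbitrarily many non-resumable MPs, even one machine is strongly NP-hard [6].

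Without MPs, Gonzalez and Sahni [1] showed that $O4\mid op\le2\mid C_{\max}$ is NP-hard. The three-machine case in which all two-operation jobs share a machine is solvable in linear time; see [7]. Sevastianov and Woeginger [8] gave a PTAS for $Om\Vert C_{\max}$, and the question of pseudo-polynomial algorithms for open shops with a fixed number of machines goes back to the 1970s [9]. For the two-stage multiprocessor open shop, constant-factor algorithms [10, 11] were followed by PTASs, which also allow more stages [12, 13]. To our knowledge, neither an FPTAS nor a pseudo-polynomial algorithm was known for this problem, or for $Om\mid op\le2\mid C_{\max}$, for general fixed $m$.

A decomposition into flow shops does not by itself solve these problems, because the two-stage multiprocessor flow shop is strongly NP-hard with only three machines [14]. We instead use the freedom to reverse jobs to eliminate almost all sequencing decisions.

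Our algorithms tolerate a bounded number of *exceptions*. An exception is a non-resumable MP or an operation of a job that has three or more operations. Let $q$ be the number of exceptions, and put
$$K=3m(m+2q).$$
We prove the following.

1. Some optimal schedule consists of at most $K$ blocks, and no two blocks that overlap in time share a job (Theorem 1).
2. For fixed $m$ and $q$, the problem is solvable in pseudo-polynomial time, whatever the number of resumable MPs (Theorem 2).
3. For fixed $m$ and $q$ and no MPs, there is an FPTAS. With MPs, the same algorithm meets the optimal makespan if the machines are faster by a factor $1+\varepsilon$ (Theorem 3).
4. If $q$ is unbounded, there is no pseudo-polynomial algorithm unless FPT = W[1]. This holds for the ordinary three-machine open shop with resumable MPs on one machine only, their number being part of the input (Theorem 4).

For two machines and one MP, the specialized algorithms of [5] are faster than ours, and their FPTAS needs no extra speed.

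Several ingredients have classical sources. Lemma 1 follows the idea of Jackson's rule [15], and our exchange step is a Johnson-type interchange [16]. Reversing a job appears in the two-machine algorithm of Gonzalez and Sahni [1], and de Werra's two-machine algorithm [17] already uses a constant number of job groups. Fixing a few jobs and working in the gaps between them is an idea from [8]. Dynamic programming over load vectors and trimming are standard [18, 19]. The main new steps are Lemmas 2 and 3 and the reduction in Section 5.

Section 2 proves the structural theorem. Sections 3 and 4 give the exact algorithm and the approximation scheme. Section 5 treats jobs with three operations, and Section 6 concludes.

## 2 Preliminaries

Operation $o$ has processing time $p_{o,i}\in\mathbb Z_{>0}\cup\{\infty\}$ on $M_i$, finite for at least one $i$. Operations of length zero are omitted. Let $P$ be the sum, over all operations, of their largest finite processing times. There are $h$ MPs in total. Those on one machine are disjoint, have integer endpoints, and are listed in order. The optimal makespan is denoted by $\mathrm{OPT}$.

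We measure *positions* on a machine by its available time. Let $W_i(t)$ be the amount of time in $[0,t]$ during which $M_i$ is available. For $x\ge0$, define
$$E_i(x)=\min\{t\ge0: W_i(t)=x\},\qquad S_i(x)=\max\{t\ge 0: W_i(t)=x\}.$$
Then
$$E_i(x)\le S_i(x)<E_i(x')\qquad\text{whenever }x<x'. \tag{1}$$
An operation that occupies the positions $[x,x+p]$ on $M_i$ starts at time $S_i(x)$ and completes at time $E_i(x+p)$. A non-resumable MP $[s,e]$ of $M_i$ corresponds to the single position $W_i(s)$, which we call a *barrier*. A schedule is feasible exactly when the following conditions hold.

- **(F1)** Operations on the same machine occupy intervals of positions with disjoint interiors.
- **(F2)** No such interval has a barrier of its machine in its interior.
- **(F3)** Of any two operations of a job, one completes no later than the other starts.

A *block* is a nonempty set of consecutive operations on one machine with no barrier strictly between its leftmost and rightmost positions. Two blocks are *separated* if one completes no later than the other starts. Disjoint blocks on the same machine are always separated.

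**Theorem 1.** *For every feasible schedule $\pi$ there is a feasible schedule, with the same machine assignment and no larger makespan, whose operations can be partitioned into at most $K=3m(m+2q)$ blocks so that any two operations of a job lie in the same block or in separated blocks.*

The rest of this section proves the theorem. Fix $\pi$. The operations of jobs with three or more operations are *frozen* and will not move.

On $M_i$, consider the positions from $0$ to the end of the last operation. Remove the interiors of the frozen operations, and cut what remains at the barriers. The resulting closed intervals that contain an operation are called *sections*. If $q_i$ exceptions lie on $M_i$, then $M_i$ has at most $q_i+1$ sections. For a section $U$ on $M_i$, we write $S_U$ and $E_U$ for $S_i$ and $E_i$.

Every unfrozen operation lies in exactly one section and will only move inside it. Our modifications therefore preserve (F2) and do not raise the makespan above $C_{\max}(\pi)$.

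Call a job $j$ *linked* if it has exactly two operations and they lie on different machines. Its earlier operation is *leading*, and its later operation is *trailing*. If they lie in sections $U$ and $V$, respectively, then $j$ has *route* $(U,V)$. We denote their positions by $[x_j,x_j+a_j]$ and $[y_j,y_j+b_j]$. Condition (F3) for $j$ reads
$$E_U(x_j+a_j)\le S_V(y_j). \tag{2}$$
All other unfrozen operations are declared leading. For their jobs, (F3) follows from (F1).

**Observation 1.** *Inequality (2) is preserved when the leading operation moves left or the trailing operation moves right.*

A *split schedule* is a feasible schedule together with a point $z_U$ in every section $U$, such that the leading operations of $U$ lie to the left of $z_U$ and the trailing ones lie to its right.

**Lemma 1.** *The schedule $\pi$ can be turned into a split schedule.*

*Proof.* In every section, pack the leading operations against the left end and the trailing operations against the right end, keeping the order within each group. The two groups fit without overlap. No leading operation moves right and no trailing operation moves left, so Observation 1 gives feasibility. Choose $z_U$ between the groups. ∎

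We next define two moves on split schedules.

**Reversal.** This move applies to a job $j$ with route $(U,V)$ if
$$E_V(z_V+b_j)\le S_U(z_U-a_j). \tag{3}$$
In $U$, shift the operations in $[x_j+a_j,z_U]$ left by $a_j$, and put the operation of $j$ on $[z_U-a_j,z_U]$. In $V$, shift the operations in $[z_V,y_j]$ right by $b_j$, and put the operation of $j$ on $[z_V,z_V+b_j]$. Then decrease $z_U$ by $a_j$ and increase $z_V$ by $b_j$. The route of $j$ becomes $(V,U)$.

**Exchange.** This move applies to jobs $j$ and $k$ with the same route $(U,V)$ if $j$ precedes $k$ in both sections, $a_j>a_k$, and $b_j<b_k$. In each of the two sections, let the operation of $k$ begin where that of $j$ began, and let the operation of $j$ end where that of $k$ ended. The operations between them shift left by $a_j-a_k$ in $U$ and right by $b_k-b_j$ in $V$.

A split schedule is *reduced* if neither move applies.

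**Lemma 2.** *Both moves produce split schedules, and every sequence of moves is finite. Hence $\pi$ can be turned into a reduced schedule.*

*Proof.* We prove the two assertions separately.

*Claim 1. Both moves produce split schedules.*

Both moves preserve (F1). Apart from the one or two jobs named in the move, they only shift leading operations left and trailing operations right. By Observation 1, it remains to check the named jobs.

After a reversal, (3) is precisely condition (F3) for $j$. Its operation in $V$ is now leading and ends at the new $z_V$. Its operation in $U$ is now trailing and begins at the new $z_U$. All other operations remain on the correct sides of these points.

Consider an exchange, and let $x_j,x_k,y_j,y_k$ denote the old positions. The leading operation of $k$ now ends at $x_j+a_k<x_j+a_j$, and its trailing operation begins at $y_j$. Thus the old inequality (2) for $j$ implies the new one for $k$. The leading operation of $j$ now ends at $x_k+a_k$, and its trailing operation begins at $y_k+b_k-b_j>y_k$. Thus the old inequality (2) for $k$ implies the new one for $j$. No operation crosses $z_U$ or $z_V$.

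*Claim 2. Every sequence of moves is finite.*

Put $\sigma_U=E_U(z_U)$ for every section $U$. A reversal of a job with route $(U,V)$ replaces $\sigma_U$ and $\sigma_V$ by new values $\sigma'_U$ and $\sigma'_V$. By (1) and (3),
$$\sigma'_U<\sigma_U,\qquad \sigma_V<\sigma'_V\le S_U(z_U-a_j)<\sigma_U .$$
Therefore the list of all $\sigma$-values, sorted in nonincreasing order, decreases lexicographically. Exchanges leave this list unchanged. Each $z_U$ changes by integers and stays in a bounded interval, so only finitely many lists can occur. The number of reversals is thus finite.

Every exchange decreases the sum of the right endpoints of the leading operations by at least $1$. Hence only finitely many exchanges can occur in succession. ∎

The *waiting interval* of a linked job $j$ with route $(U,V)$ is the closed time interval
$$I_j=[E_U(x_j+a_j),\,S_V(y_j)].$$

**Lemma 3.** *In a reduced schedule, for every route $(U,V)$ there is a set of at most three time points that meets the waiting interval of every job with this route.*

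*Proof.* Suppose that four jobs with route $(U,V)$ have pairwise disjoint waiting intervals. Number them $1,2,3,4$ in the order of these intervals. By (1), they appear in this order in both $U$ and $V$. Since the schedule is split,
$$y_2\ge z_V+b_1,\qquad x_3+a_3\le z_U-a_4 .$$
As $I_2$ ends before $I_3$ begins, (1) gives
$$E_V(z_V+b_1)\le S_V(y_2)<E_U(x_3+a_3)\le S_U(z_U-a_4). \tag{4}$$
If $a_1\le a_4$, then (4) implies (3) for job $1$. If $b_4\le b_1$, then (4) implies (3) for job $4$. Otherwise $a_1>a_4$ and $b_1<b_4$, so jobs $1$ and $4$ can be exchanged. In each case the schedule is not reduced, a contradiction.

Now repeatedly select a remaining waiting interval with the smallest right endpoint, record that endpoint, and discard all intervals containing it. The selected intervals are pairwise disjoint, so at most three points are recorded. ∎

*Proof of Theorem 1.* Take a reduced schedule obtained from $\pi$, and let $\sigma_U=E_U(z_U)$ as above. The *time range* of a section $U=[l,r]$ is the open interval $(S_U(l),E_U(r))$. Sections on the same machine have disjoint time ranges. Call two distinct sections *concurrent* if their time ranges intersect.

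Make each frozen operation a block. Cut the sequences of operations in the sections as follows.

1. Cut every section $U$ at $z_U$.
2. For every concurrent pair $U,V$ with $\sigma_U>\sigma_V$, take the points that Lemma 3 gives for the route $(U,V)$. For each such point $t$, cut $U$ after the operations that complete by $t$, and cut $V$ before the operations that start at or after $t$.

The nonempty pieces are the remaining blocks.

The required property is immediate for jobs that are not linked. Let $j$ be a linked job with route $(U,V)$. If $U$ and $V$ are not concurrent, the two blocks of $j$ are separated. If $\sigma_U\le\sigma_V$, its block in $U$ completes by $\sigma_U$, and its block in $V$ starts no earlier than $S_V(z_V)\ge\sigma_V$. In the remaining case, some point $t$ used in the second step belongs to $I_j$. Then the block of $j$ in $U$ completes by $t$, and its block in $V$ starts no earlier than $t$.

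It remains to count. Consider two nonempty families of $r$ and $r'$ open intervals, each family pairwise disjoint. An interval with the smallest right endpoint meets at most one interval of the other family. Deleting such intervals one at a time shows that there are at most $r+r'-1$ intersecting pairs. Hence the number of concurrent pairs is at most
$$\sum_{i<i'}(q_i+q_{i'}+1)=(m-1)q+\binom m2 .$$
Each pair causes at most six cuts. There are at most $m+q$ sections and at most $q$ frozen operations. The number of blocks is therefore at most
$$q+2(m+q)+6(m-1)q+3m(m-1)\le 3m(m+2q). \qquad ∎$$

The algorithms below use only the existence of this schedule. They do not perform the moves.

## 3 A pseudo-polynomial dynamic program

By Theorem 1, it suffices to decide how the blocks are ordered and which operations they receive. We first show that the total processing time of each block is all that must be recorded.

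### 3.1 Computing the makespan from the block loads

A *template* $\tau$ consists of at most $K$ block labels, a machine for each label, and a strict partial order $\prec$ on the labels. Any two labels with the same machine must be comparable. For fixed $m$ and $q$, the number of templates is constant.

A *filling* of $\tau$ assigns each operation to a label whose machine is eligible for it, so that any two operations of a job receive equal or comparable labels. The *load* $\ell_\beta$ of a label $\beta$ is the total processing time assigned to it, possibly zero.

For a nonnegative real vector $\ell$, we define $C_\tau(\ell)$ by processing the labels in an order that extends $\prec$. For a label $\beta$ with machine $M_i$, let
$$
\begin{aligned}
r_\beta&=\max\bigl(\{0\}\cup\{C_\gamma:\gamma\prec\beta\}\bigr),\\
x_\beta&=\min\{x\ge W_i(r_\beta): (x,x+\ell_\beta)\text{ contains no barrier of }M_i\},\\
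C_\beta&=\max\{r_\beta,\;E_i(x_\beta+\ell_\beta)\}.
\end{aligned}
$$
Put $C_\tau(\ell)=\max_\beta C_\beta$. Each $x_\beta$ is either $W_i(r_\beta)$ or a barrier. For fixed $m$ and $q$, the value $C_\tau(\ell)$ is therefore found in $O(h+1)$ time by scanning the MPs.

**Proposition 1.** *The function $C_\tau$ is nondecreasing in every coordinate. Every filling of $\tau$ with load vector $\ell$ yields a feasible schedule of makespan at most $C_\tau(\ell)$. Both statements also hold for positive real processing times.*

*Proof.* If $r_\beta$ and $\ell_\beta$ do not increase, every candidate for $x_\beta$ remains a candidate. Thus $x_\beta$ and $C_\beta$ do not increase, and monotonicity follows by induction along $\prec$.

Given a filling, place the operations with label $\beta$ on $[x_\beta,x_\beta+\ell_\beta]$, in any order. Condition (F2) holds by the choice of $x_\beta$. If $\gamma\prec\beta$ are labels on the same machine $M_i$, then $x_\beta\ge W_i(C_\gamma)\ge x_\gamma+\ell_\gamma$. This gives (F1).

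The operations with label $\beta$ complete by $C_\beta$. They start no earlier than $S_i(x_\beta)\ge r_\beta$, which is at least $C_\gamma$ for every $\gamma\prec\beta$. This gives (F3) and the bound on the makespan. ∎

**Proposition 2.** *The minimum of $C_\tau(\ell)$, over all templates $\tau$ and all load vectors $\ell$ of their fillings, equals $\mathrm{OPT}$.*

*Proof.* By Proposition 1, it suffices to show that the minimum is at most $C_{\max}(\pi)$ for every feasible schedule $\pi$. Apply Theorem 1 to $\pi$ and use the resulting blocks as labels. Write $\gamma\prec\beta$ if $\gamma$ completes no later than $\beta$ starts. This defines a template and a filling.

Let block $\beta$ on $M_i$ extend from position $x^*_\beta$ to position $y^*_\beta\ge x^*_\beta+\ell_\beta$. We show by induction along $\prec$ that $C_\beta\le E_i(y^*_\beta)$. The induction hypothesis gives $r_\beta\le S_i(x^*_\beta)$, and hence $W_i(r_\beta)\le x^*_\beta$. The interval $(x^*_\beta,y^*_\beta)$ contains no barrier, so $x_\beta\le x^*_\beta$. By (1), both terms defining $C_\beta$ are at most $E_i(y^*_\beta)$. Thus $C_\tau(\ell)\le C_{\max}(\pi)$. ∎

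### 3.2 Dynamic program

Fix a template $\tau$ and number the jobs arbitrarily. The conditions on a filling concern each job separately. Let $\Delta_j$ be the set of load vectors produced by the admissible assignments of the operations of job $j$ to labels. A job has at most $\max\{2,q\}$ operations, so $|\Delta_j|\le K^{\max\{2,q\}}$.

Let $R_j$ be the set of load vectors attainable by jobs $1,\dots,j$.

*Initial condition.* $R_0=\{\mathbf 0\}$.

*Recurrence.*
$$R_j=\{\ell+\delta:\ \ell\in R_{j-1},\ \delta\in\Delta_j\},\qquad j=1,\dots,n. \tag{5}$$

*Makespan.* By Proposition 2,
$$\mathrm{OPT}=\min_\tau\ \min_{\ell\in R_n} C_\tau(\ell).$$

**Theorem 2.** *For fixed $m$ and $q$, an optimal schedule can be found in $O((n+h)P^{K})$ time. The number of resumable MPs is unrestricted.*

*Proof.* Every vector in $R_j$ has at most $K$ coordinates, each an integer in $[0,P]$. Hence (5) is computed for all $j$ in $O(nP^K)$ time, and the vectors of $R_n$ are evaluated in $O((h+1)P^K)$ time. The number of templates is constant. Predecessor pointers recover a best filling, and Proposition 1 turns it into an optimal schedule. ∎

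## 4 FPTAS

Let $0<\varepsilon\le1$ be rational, and put $\rho=1+\varepsilon/(2n)$. Then $\rho^n\le e^{\varepsilon/2}\le1+\varepsilon$. Divide the integers in $[0,P]$ into the classes
$$\{0\},\quad[1,\rho),\quad[\rho,\rho^2),\quad\dots$$
There are $O(n\log(2P)/\varepsilon)$ classes. Two load vectors are *similar* if, in every coordinate, their entries belong to the same class.

Running the machines at *speed* $1+\varepsilon$ means dividing all processing times by $1+\varepsilon$ while leaving the MPs unchanged. The symbol $\mathrm{OPT}$ always refers to unit speed.

> **Algorithm Blocks**
>
> **Step 1.** Enumerate all templates.
>
> **Step 2.** For each template, run recurrence (5). After each job, keep only one vector from each group of similar vectors, together with its predecessor.
>
> **Step 3.** Among all templates $\tau$ and all vectors $\ell$ kept after job $n$, choose a pair that minimizes $C_\tau(\ell/(1+\varepsilon))$.
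>
> **Step 4.** Recover the corresponding filling and schedule it as in Proposition 1.

**Theorem 3.** *For fixed $m$ and $q$, Algorithm Blocks uses $O\bigl((n+h)(n\log(2P)/\varepsilon)^K\bigr)$ arithmetic operations. The filling it finds has the following properties.*

*(a) At speed $1+\varepsilon$, it gives a schedule of makespan at most $\mathrm{OPT}$.*

*(b) If there are no MPs, then at unit speed it gives a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$. The algorithm is thus an FPTAS in this case.*

*Proof.* Fix a template, and let $R'_j\subseteq R_j$ be the set kept after job $j$. We claim that for every $\ell\in R_j$ there is an $\ell'\in R'_j$ with $\ell'\le\rho^j\ell$ coordinatewise.

The claim holds for $j=0$. For $j\ge1$, write $\ell=\lambda+\delta$ with $\lambda\in R_{j-1}$ and $\delta\in\Delta_j$. Choose $\lambda'\in R'_{j-1}$ with $\lambda'\le\rho^{j-1}\lambda$. The algorithm generates $\lambda'+\delta$ and keeps a similar vector $\ell'$. Hence
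$$\ell'\le\rho(\lambda'+\delta)\le\rho^j\ell ,$$
which proves the claim.

By Proposition 2, there are a template $\tau$ and a vector $\ell^*\in R_n$ with $C_\tau(\ell^*)=\mathrm{OPT}$. The claim gives a kept vector $\ell'\le(1+\varepsilon)\ell^*$. By monotonicity,
$$C_\tau\bigl(\ell'/(1+\varepsilon)\bigr)\le \mathrm{OPT}.$$
The pair chosen in Step 3 is at least as good, so Proposition 1 gives (a).

If there are no MPs, then $C_\beta=r_\beta+\ell_\beta$ for every label. Consequently $C_\tau(\ell)=(1+\varepsilon)\,C_\tau(\ell/(1+\varepsilon))$ for all $\tau$ and $\ell$, and (b) follows.

Each set $R'_j$ has $O((n\log(2P)/\varepsilon)^K)$ elements, and each element has a constant number of successors. We store the class indices with each vector. The classes of the entries of the vectors in $\Delta_j$ are computed once per job. The classes of two summands confine their sum to two adjacent classes, so a precomputed table, indexed by pairs of classes, gives each new index in constant time. This yields the stated bound. All numbers involved have length polynomial in the input length and $1/\varepsilon$. ∎

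Taking $q=h=0$ in Theorems 2 and 3 covers the two classical problems from the introduction.

**Corollary 1.** *For every fixed number of continuously available machines, $Om\mid op\le2\mid C_{\max}$ and the two-stage multiprocessor open shop are solvable in pseudo-polynomial time and admit an FPTAS. The machines within a stage may be identical, uniform, or unrelated.*

When MPs are present, the extra speed in Theorem 3(a) cannot in general be traded for a constant-factor loss in makespan unless P = NP [2, 4].

## 5 Three operations per job

We now show that the number of three-operation jobs in Theorem 2 cannot be left unbounded. In this section every operation has a prescribed machine, and each job has at most one operation on each machine.

An instance of Unary Bin Packing consists of positive integer item sizes $w_1,\dots,w_r$ and a capacity $B$, all in unary, together with a number $k$ of bins. The question is whether the items fit into the bins. Jansen et al. [20] proved that this problem is W[1]-hard with parameter $k$. They also proved that, under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(k)|I|^{o(k/\log k)}$ for any computable $f$, where $|I|$ is the input length.

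**Theorem 4.** *Consider the three-machine open shop in which $M_1$ has arbitrarily many resumable MPs and the other two machines are always available. Let $N$ be the length of an instance written in unary.*

*(a) Unless FPT = W[1], the problem cannot be solved in time $N^{O(1)}$.*

*(b) Under ETH, it cannot be solved in time $f(q)N^{o(q/\log q)}$ for any computable $f$.*

For $m=3$ we have $K=18q+27$. Part (b) thus shows that, under ETH, the dependence of the exponent on $q$ in Theorem 2 is optimal up to a logarithmic factor.

In the reduction, the periods in which $M_1$ is available serve as bins. The difficulty is that an item may be interrupted and so use two bins. We prevent this by forcing an auxiliary operation to occupy the end of each period.

### 5.1 The construction

Given an instance of Unary Bin Packing, define
$$d_i=5^{k+1-i}B\quad(1\le i\le k),\qquad g_i=5^{2k+2-i}B\quad(0\le i\le k+1).$$
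Let $T=g_0$ and $t_i=T-g_i$. Then $t_0=0$ and $t_i-t_{i-1}=4g_i$. For $1\le i\le k$, put
$$u_i=t_i-2d_i-B,\qquad v_i=t_i+d_i .$$
The *windows* $[u_i,v_i]$ are disjoint and lie inside $(0,T)$. During $[0,T]$, machine $M_1$ is available exactly in these windows. It therefore has $k+1$ MPs.

The jobs are listed below. A dash means that the operation is absent.

| Job | $M_1$ | $M_2$ | $M_3$ |
|---|---|---|---|
| $Y_0$ | – | – | $2g_1$ |
| $X_i$, $1\le i\le k$ | $2d_i$ | $2g_i$ | $2g_i-2d_i-B$ |
| $Y_i$, $1\le i\le k$ | $d_i$ | $2g_i$ | $2g_{i+1}-d_i$ |
| item $j$, $1\le j\le r$ | $w_j$ | – | – |

We write $X_{i,\mu}$ and $Y_{i,\mu}$ for the operations of $X_i$ and $Y_i$ on $M_\mu$. Let $c_i=\sum_{l=1}^i(3d_l+B)$ be the total length of the first $i$ windows, and put $c_0=v_0=0$.

**Observation 2.** *For $1\le i\le k$, the following statements hold.*

*(i) Machine $M_1$ is available for less than $d_i$ time units in $[v_i,T]$, and for less than $2d_i$ time units in $[t_i,T]$.*

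*(ii) Each of $X_{i,2}$, $Y_{i,2}$, $X_{i,3}$ and $Y_{i-1,3}$ is longer than $T-u_i$.*

*(iii) Every operation on $M_3$ is longer than $c_k$.*

*(iv) The operations $Y_{l-1,3}$ and $X_{l,3}$ with $1\le l\le i$ have total length $v_i-c_i$.*

*Proof.* Window $l$ has length at most $4d_l$, and $4\sum_{l>i}d_l<d_i$. This gives (i).

Each operation in (ii) has length at least $2g_i-5d_i$. Since $g_i\ge25d_i$ and $d_i>B$, this exceeds $g_i+2d_i+B=T-u_i$.

For (iii), note that $c_k<5d_1=g_{k+1}$. The operation $Y_{k,3}$ has length $2g_{k+1}-d_k>g_{k+1}$. By (ii), all other operations on $M_3$ are longer than $g_k$.

The total in (iv) equals $\sum_{l\le i}(4g_l-2d_l-B)-\sum_{l<i}d_l=t_i+d_i-c_i$. ∎

### 5.2 Correctness

**Lemma 4.** *If the items fit into $k$ bins, there is a schedule of makespan at most $T$.*

*Proof.* Process $Y_0$ during $[0,2g_1]$. For $1\le i\le k$, use the following time intervals.

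| Job | $M_1$ | $M_2$ | $M_3$ |
|---|---|---|---|
| $X_i$ | $[u_i,\ t_i-B]$ | $[t_{i-1},\ t_{i-1}+2g_i]$ | $[t_{i-1}+2g_i,\ u_i]$ |
| $Y_i$ | $[t_i,\ v_i]$ | $[t_{i-1}+2g_i,\ t_i]$ | $[v_i,\ t_i+2g_{i+1}]$ |

Process the items of bin $i$ on $M_1$ during $[t_i-B,t_i]$. No two operations on one machine overlap. Job $X_i$ visits $M_2,M_3,M_1$ in this order, and $Y_i$ visits $M_2,M_1,M_3$. The last operation completes at $t_k+2g_{k+1}<T$. ∎

**Lemma 5.** *In every feasible schedule of makespan at most $T$, the following statements hold for $1\le i\le k$.*

*(A) $X_{i,1}$ is processed within $[u_i,t_i]$, and $Y_{i,1}$ occupies exactly $[t_i,v_i]$.*

*(B) $X_{i,2}$ and $Y_{i,2}$ together occupy exactly $[t_{i-1},t_i]$.*

*(C) $Y_{i-1,3}$ and $X_{i,3}$ complete by $t_i$.*

*Proof.* Assume that the statements hold for all indices smaller than $i$. The numerals (i)–(iv) refer to Observation 2.

*Step 1: starting times on $M_1$.* Let $l<i$. By (A), any operation other than $X_{l,1}$ and $Y_{l,1}$ that starts in window $l$ must complete by $t_l$, and so has length at most $B$. Since $d_i>B$, both $X_{i,1}$ and $Y_{i,1}$ start at or after $u_i$. By (i), $X_{i,1}$ starts strictly before $t_i$, and $Y_{i,1}$ starts strictly before $v_i$.

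By (ii), none of $X_{i,2}$, $X_{i,3}$ and $Y_{i,2}$ fits after $u_i$. Each of them therefore precedes the $M_1$-operation of its job. In particular, $X_{i,2}$ and $X_{i,3}$ complete strictly before $t_i$, and $Y_{i,2}$ completes strictly before $v_i$.

*Step 2: the order on $M_2$.* By (B), other operations occupy $M_2$ throughout $[0,t_{i-1}]$. Hence the later of $X_{i,2}$ and $Y_{i,2}$ completes at or after $t_{i-1}+4g_i=t_i$. By Step 1, the later one is $Y_{i,2}$. It follows that $Y_{i,1}$ starts in $[t_i,v_i)$. Moreover, $X_{i,2}$ starts before $v_i-4g_i=t_{i-1}+d_i$ and completes at or after $t_{i-1}+2g_i$.

*Step 3: the order on $M_3$.* By (C) and (iv), the operations $Y_{l-1,3}$ and $X_{l,3}$ with $l<i$ use $v_{i-1}-c_{i-1}$ time units of $[0,t_{i-1}]$. They leave at most $c_{i-1}+d_i\le c_k$ time units of $[0,t_{i-1}+d_i]$ for other operations on $M_3$. By (iii) and Step 2, $X_{i,3}$ cannot precede $X_{i,2}$.

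Thus $X_{i,3}$ starts at or after $t_{i-1}+2g_i$ and completes at or after $u_i$. By (ii), $Y_{i-1,3}$ cannot follow it on $M_3$. Since $X_{i,3}$ completes before $t_i$, statement (C) holds for $i$.

*Step 4: the end of the window.* By (C) and (iv), only $c_i$ time units of $[0,v_i]$ are left for $Y_{i,3}$ on $M_3$. By (iii), it does not complete by $v_i$. As $Y_{i,1}$ starts before $v_i$, the operation $Y_{i,3}$ must follow $Y_{i,1}$.

Suppose that $Y_{i,1}$ is unfinished at time $v_i$. Since it completes by $T$, we have $i<k$, and it completes after $u_{i+1}$. By (ii) for the index $i+1$, the operation $Y_{i,3}$ then cannot complete by $T$, a contradiction.

Hence $Y_{i,1}$, which has length $d_i$, occupies exactly $[t_i,v_i]$. The operation $X_{i,1}$ starts in $[u_i,t_i)$ and must complete by $t_i$. This proves (A). Finally, $Y_{i,2}$ precedes $Y_{i,1}$ and so completes by $t_i$. Together with Step 2, this proves (B). ∎

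*Proof of Theorem 4.* Consider a schedule of makespan at most $T$. Every item starts in some window $i$. By Lemma 5(A), it completes by $t_i$, and the items of this window have total length at most $t_i-u_i-2d_i=B$. The windows therefore define a packing. Together with Lemma 4, this shows that $\mathrm{OPT}\le T$ if and only if the items fit into $k$ bins.

The constructed instance has $q=6k$ and unary length $N\le 2^{O(k)}|I|^{O(1)}$, and it can be written down within a time bound of the same form. An $N^{O(1)}$-time algorithm would thus solve Unary Bin Packing in time $2^{O(k)}|I|^{O(1)}$. An $f(q)N^{o(q/\log q)}$-time algorithm would solve it in time $f'(k)|I|^{o(k/\log k)}$ for a computable $f'$. Both parts now follow from [20]. ∎

## 6 Conclusion

On a fixed number of machines, an open shop with at most two operations per job has an optimal schedule made of constantly many blocks. This gives a pseudo-polynomial algorithm under any pattern of resumable MPs, and an FPTAS when there are no MPs. With three operations per job, three machines and resumable MPs on one of them already exclude a pseudo-polynomial algorithm unless FPT = W[1]. Under this assumption, two is the largest number of operations per job for which the resumable problem is solvable in pseudo-polynomial time on every fixed number of machines.

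We leave two questions open. The first is whether the exponent $O(m^2)$ can be lowered to $O(m)$. The second concerns $O3\Vert C_{\max}$ without MPs, which we do not settle. Theorems 2 and 3 cover it when the number of three-operation jobs is bounded. Theorem 4 shows that, unless FPT = W[1], a pseudo-polynomial algorithm for the general case would need an argument that fails in the presence of MPs.

## References

[1] Gonzalez, T., Sahni, S.: Open shop scheduling to minimize finish time. J. ACM 23, 665–679 (1976)

[2] Breit, J., Schmidt, G., Strusevich, V.A.: Two-machine open shop scheduling with an availability constraint. Oper. Res. Lett. 29, 65–77 (2001)

[3] Lorigeon, T., Billaut, J.-C., Bouquard, J.-L.: A dynamic programming algorithm for scheduling jobs in a two-machine open shop with an availability constraint. J. Oper. Res. Soc. 53, 1239–1246 (2002)

[4] Kubzin, M.A., Strusevich, V.A., Breit, J., Schmidt, G.: Polynomial-time approximation schemes for two-machine open shop scheduling with nonavailability constraints. Nav. Res. Logist. 53, 16–23 (2006)

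[5] Lu, H., Yuan, Y., Liu, X., Han, X., Zhou, Y.: An FPTAS for two-machine open-shop scheduling with a single unavailability interval. arXiv:2609.11693 (2026)

[6] Lee, C.-Y.: Machine scheduling with an availability constraint. J. Glob. Optim. 9, 395–416 (1996)

[7] Drobouchevitch, I.G.: Three-machine open shop with a bottleneck machine revisited. J. Sched. 24, 197–208 (2021)

[8] Sevastianov, S.V., Woeginger, G.J.: Makespan minimization in open shops: a polynomial time approximation scheme. Math. Program. 82, 191–198 (1998)

[9] Lenstra, J.K., Shmoys, D.B.: Elements of Scheduling, Chapter 12. arXiv:2001.06005 (2020)

[10] Chen, B., Strusevich, V.A.: Worst-case analysis of heuristics for open shops with parallel machines. Eur. J. Oper. Res. 70, 379–390 (1993)

[11] Schuurman, P., Woeginger, G.J.: Approximation algorithms for the multiprocessor open shop scheduling problem. Oper. Res. Lett. 24, 157–163 (1999)

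[12] Sevastianov, S.V., Woeginger, G.J.: Linear time approximation scheme for the multiprocessor open shop problem. Discrete Appl. Math. 114, 273–288 (2001)

[13] Jansen, K., Sviridenko, M.I.: Polynomial time approximation schemes for the multiprocessor open and flow shop scheduling problem. In: STACS 2000, LNCS 1770. Springer (2000)

[14] Hoogeveen, J.A., Lenstra, J.K., Veltman, B.: Preemptive scheduling in a two-stage multiprocessor flow shop is NP-hard. Eur. J. Oper. Res. 89, 172–175 (1996)

[15] Jackson, J.R.: An extension of Johnson's results on job lot scheduling. Nav. Res. Logist. Q. 3, 201–203 (1956)

[16] Johnson, S.M.: Optimal two- and three-stage production schedules with setup times included. Nav. Res. Logist. Q. 1, 61–68 (1954)

[17] de Werra, D.: Graph-theoretical models for preemptive scheduling. In: Advances in Project Scheduling, pp. 171–185. Elsevier (1989)

[18] Horowitz, E., Sahni, S.: Exact and approximate algorithms for scheduling nonidentical processors. J. ACM 23, 317–327 (1976)

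[19] Woeginger, G.J.: When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? INFORMS J. Comput. 12, 57–74 (2000)

[20] Jansen, K., Kratsch, S., Marx, D., Schlotter, I.: Bin packing with fixed number of bins revisited. J. Comput. Syst. Sci. 79, 39–49 (2013)
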